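# Universal Search for the Simplest Good Enough Designs: The Optimal Simulation Budget and the Price of Description Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the expected simulation budget needed to select the $m$ simplest good enough designs out of $K$, with error probability at most $\delta$ on every instance. Outputs are normal with known variances, and a correct selection must classify all designs up to the last complexity level needed. A *model* is a probability law for the true performances, under which the standardized gaps to the threshold lie in $[\gamma,1]$ and each performance depends on earlier designs only through their feasibility. For every model we give an explicit allocation with expected total $B$. We prove that the budget is at least $(1-\delta)B-4H$, where $H$ is the expected sum of inverse squared gaps of the designs to be classified. This bound covers all adaptive procedures when the designs are independent, and all one-pass procedures otherwise. We then construct one procedure for any countable list of models. If the true model has description length $\ell$, its budget is at most $(1+O(\varepsilon))(B+2H\log\ell)+O(H(\varepsilon^{-2}+\log\log W))$, where $\varepsilon$ is a tuning parameter and $W=\max\{K,1/\gamma,1/\varepsilon\}$. The coefficient 2 cannot be lowered in general. This is a counterpart of Levin's universal search for noisy evaluations, with an overhead that is logarithmic, instead of exponential, in the description length.**

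***Note to Practitioners*—When many designs are screened, the replications a design deserves depend on more than its distance to the requirement. They also depend on how many designs on the other side of the requirement could be mistaken for it. Regularity in how performance changes with complexity reduces that number. The procedure given here learns such regularity as it runs, and keeps its error guarantee if there is none. Its efficiency guarantees are meant for large problems, and its constants have not been optimized.**

***Index Terms*—optimal computing budget allocation, ranking and selection, complexity preference, universal search, description length.**

## I. Introduction

An engineer who wants a simple design that meets a requirement will naturally examine the candidates from the simplest upward. Without noise this settles the matter. With stochastic simulation, each candidate can be misjudged, and a single misjudgment spoils the selection. The effort spent on one design must therefore depend on the others. It should also depend on what the simple designs have already revealed about the more complex ones.

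Jia [2] studied the selection of one simplest good design. Yan, Zhou, and Chen [1] extended the problem to $m$ designs, using the optimal computing budget allocation (OCBA) framework [3]. Their rule, OCBA-mSG, gives each relevant design a budget proportional to its variance divided by its squared distance to the threshold. It is derived for an infinite budget, and they left finite-time performance open. One of their baselines was a search in order of complexity named after Levin [4], whose performance they found to depend on how performance varies with complexity. We ask two questions. What is the minimum budget for a given relation between complexity and performance? What does it cost not to know that relation?

Related questions have been studied for bandits. Garivier and Kaufmann [5] obtained the exact constant for best-arm identification on a fixed instance as $\delta\to0$. At moderate confidence, further logarithmic terms appear [6], [7]. The closest ancestor of our allocation is the top-$k$ lower bound of Chen, Li, and Qiao [7]. It charges each arm the logarithm of the number of nearby arms on the other side, and they match it within doubly logarithmic factors. Aronow, Kallus, and Lopatto [8] recently determined the order-averaged complexity of best-arm identification up to absolute constants.

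For noisy bits with a known noise level, Feige et al. [9] found the order of the cost of threshold functions. Gu, Li, and Xu [10] found the leading constant, with an algorithm that tests the bits one at a time. Prior information on the number of signals is used in sequential testing in [11], [12]. The results in [6]–[12] treat the positions of the alternatives symmetrically. With a complexity preference, position carries information.

In this paper, the distribution of performance may change arbitrarily from one design to the next. We give an explicit allocation and a lower bound for every such model. We then show that one procedure, Universal Levin Search (ULS), attains the bound for a whole list of models, up to lower-order terms and an overhead $2H\log\ell$. Levin's search pays a multiplicative factor exponential in $\ell$ for not knowing the right program. Hutter [13] replaced it by a constant factor and an additive exponential term, for provably correct programs. Here the overhead is additive and logarithmic, and we prove that it is necessary.

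The procedure uses several known tools: likelihood-ratio martingales [14], the concentration of Bayesian mixtures [15], [16], grouping by forecast value as in calibration [17], spending an error budget online [18], and time sharing between copies of an algorithm [4], [19].

Section II states the problem. Section III gives the results and the procedure, and Section IV works through examples. Section V concludes. All proofs are in the Appendix.

## II. Problem Statement

### A. Selecting $m$ Simplest Good Enough Designs

Index the designs $1,\dots,K$ in nondecreasing order of complexity. Designs of equal complexity form a class. Design $i$ has unknown performance $J_i$ and is good enough, or feasible, if $J_i<J_0$. Replications are independent and normal with known variances $\sigma_i^2$. After standardization, design $i$ produces $N(\mu_i,1)$ observations, where
$$\mu_i=(J_0-J_i)/\sigma_i,\qquad \Delta_i=|\mu_i|,\qquad s_i=\operatorname{sgn}\mu_i .$$
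An instance is any vector $\mu$ with nonzero coordinates.

Let $\kappa$ be the last index of the class containing the $m$th feasible design. If there are fewer than $m$ feasible designs, let $\kappa=K$. The event $\{i\le\kappa\}$ is determined by $s_1,\dots,s_{i-1}$.

A procedure simulates adaptively, stops after $T$ replications, and outputs a sequence of labels. The selection is correct if this sequence is $(s_1,\dots,s_\kappa)$. This is the event $CS_m$ of [1]. When complexities are distinct, it just means that the $m$ simplest feasible designs are returned.

A procedure is *$\delta$-correct* if, on every instance, it stops almost surely and $P(CS_m)\ge1-\delta$. It is *one-pass* if it visits the designs in order and labels each one irrevocably before moving on. Whereas [1] fixes the budget and maximizes $P(CS_m)$, we fix $\delta\in(0,1/2]$ and minimize the expected budget.

### B. Models of Performance and Complexity

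Fix $\gamma\in(0,1]$. A *model* $Q$ is a law for $\mu$ with two properties:

- $\gamma\le\Delta_i\le1$ for every $i$.
- The conditional law $P_i$ of $\mu_i$ given $\mu_1,\dots,\mu_{i-1}$ depends only on $s_1,\dots,s_{i-1}$.

The model is *independent* if the $P_i$ do not depend on the past at all. They may still vary arbitrarily with $i$. A *point model* is concentrated on one instance. Models are used only to measure cost. Correctness is always required on every instance.

Define
$$h_i=\int y^{-2}P_i(dy),\qquad G_i=h_1+\dots+h_i,\qquad H(Q)=E_Q\sum_{i\le\kappa}\Delta_i^{-2}=E_Q\,G_\kappa .$$
For $x\neq0$, $b\ge0$ and $\ell\ge1$, let
$$M_i(x,b)=\frac{G_i}{h_i}\,P_i\{y: xy<0,\ |y|\le b\},$$
$$N_i^{\ell}(x)=\sup_{b\ge0}\ \frac{2}{(|x|+b)^2}\,\log\frac{\ell+M_i(x,b)}{\delta},\tag{1}$$
$$B_\ell(Q)=E_Q\sum_{i\le\kappa}N_i^{\ell}(\mu_i),\qquad B(Q)=B_1(Q).$$
It follows directly that
$$2H(Q)\log(1/\delta)\le B(Q)\le B_\ell(Q)\le B(Q)+2H(Q)\log\ell.\tag{2}$$
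Logarithms are natural. The letter $C$ denotes a universal constant that may change between occurrences.

## III. Main Results

### A. The Budget Required by a Given Model

**Theorem 1.** *If $Q$ is an independent model, every $\delta$-correct procedure satisfies*
$$E_QT\ \ge\ (1-\delta)B(Q)-4H(Q).$$
*For an arbitrary model, the same bound holds for every $\delta$-correct one-pass procedure. In both cases the procedure may be designed with knowledge of $Q$.*

**Remark 1.** The term $b=0$ of $N_i^1(\mu_i)$ equals $2\sigma_i^2\log(1/\delta)/(J_i-J_0)^2$, which has the proportions of OCBA-mSG. The other terms separate design $i$ from the designs across the threshold that could imitate it. If the $P_i$ are identical, $M_i(x,b)$ is the expected number of such designs with gap at most $b$ among the first $i$. In general, $G_i/h_i$ counts how many designs as expensive as design $i$ would account for the cost up to $i$.

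### B. One Procedure for All Models

Fix $\varepsilon\in(0,1/10]$ and put $W=\max\{K,1/\gamma,1/\varepsilon\}$. Let $Q_1,Q_2,\dots$ be a finite or countable list of models. Give them description lengths $\ell_j\ge1$ with $\sum_je^{-\ell_j}\le1$, for example the lengths of prefix-free descriptions.

**Theorem 2.** *The procedure ULS of Section III-C is $\delta$-correct. For every $j$,*
$$E_{Q_j}T\ \le\ (1+C\varepsilon)\,B_{\ell_j}(Q_j)+C\,H(Q_j)\big(\varepsilon^{-2}+\log\log W\big).\tag{3}$$

**Remark 2.** For an independent model, let $T^*(Q)$ be the infimum of $E_QT$ over all $\delta$-correct procedures. Theorems 1 and 2 and inequality (2) give, with $H=H(Q_j)$,
$$E_{Q_j}T\le\frac{1+C\varepsilon}{1-\delta}\,T^*(Q_j)+(2+C\varepsilon)H\log\ell_j+CH\big(\varepsilon^{-2}+\log\log W\big).$$
Take $\varepsilon=\min\{1/10,(\log(1/\delta))^{-1/3}\}$. Consider any sequence of problems with $\delta\to0$ and $H(\log\ell_j+\log\log W)=o(B(Q_j))$. Along it, both $E_{Q_j}T/T^*(Q_j)$ and $T^*(Q_j)/B(Q_j)$ tend to one. The number of designs, the classes, $m$, the gaps and the model may all vary along the sequence.

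By (1), not knowing the model acts like having about $\ell$ additional designs just across the threshold.

A long list may be expensive to process. The following version needs no list, and its forecasts are obtained by counting.

**Corollary 3.** *Fix a partition of the designs into $R$ groups, such as the complexity classes. A version of ULS is $\delta$-correct and satisfies*
$$E_QT\le(1+C\varepsilon)B_R(Q)+CH(Q)\big(\varepsilon^{-2}+\log\log W\big)$$
*simultaneously for all independent models in which $P_i$ depends only on the group of $i$.*

For the complexities $\lfloor\log_2i\rfloor$ used in [1], the difference $B_R-B\le2H\log R$ is absorbed by the remainder.

The term $2H\log\ell$ cannot be improved in general, even at the price of a constant factor in front of $B$.

**Theorem 4.** *For all $A<2$ and $A'>0$, there exist $K,m,\gamma,\delta$ and a list of point models with description lengths $\ell_j$ such that every $\delta$-correct procedure satisfies, for some $j$,*
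$$E_{Q_j}T>A'B(Q_j)+A\,H(Q_j)\log\ell_j+A'H(Q_j)\log\log K.$$

### C. Universal Levin Search

Put $\Lambda=\log W$. Let $k_0$ be the least integer with $(1-\varepsilon)^{k_0}\le\gamma/2$, and define the grid
$$\mathcal G=\{0\}\cup\{\pm(1-\varepsilon)^k:0\le k\le k_0\}.$$
Its size $g$ satisfies $g\le3\Lambda/\varepsilon\le W^2$. We first describe one search with error parameter $\beta\in(0,1/2]$. Set
$$\eta=\varepsilon^2/\Lambda,\qquad \alpha=\beta\eta/(24g^2\Lambda^2).$$

*Audits.* An audit of design $i$ takes fresh replications until their mean satisfies $n\bar X_n^2\ge32\Lambda/\varepsilon^2$, or until $n=n_{\max}=\lceil40\Lambda/(\varepsilon\gamma)^2\rceil$. If the first condition is met, the outcome $Y_i$ is $(1-\varepsilon)\bar X_n$ rounded toward zero onto $\mathcal G$. Otherwise $Y_i=0$. The audit is performed only if an independent coin $I_i$, with success probability $\eta$, equals one.

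*Forecasts.* Let $O_i=(s_i,I_i,I_iY_i)$. Under $Q_j$, given the earlier signs, let $p_i^j$ be the law of $O_i$ and $r_i^j$ the law of $Y_i$. The forecast of $Y_i$ is
$$q_i=\sum_j\omega_{j,i}\,r_i^j,\qquad \omega_{j,i}\propto e^{-\ell_j}\prod_{l<i}p_l^j(O_l).\tag{4}$$
The search uses its own labels in place of the signs. If all weights vanish, $q_i$ is uniform.

**Search with error parameter $\beta$**

**Input:** $K$, $m$, the classes, $\gamma$, $\varepsilon$, $\beta$, and the list of models.

**Initialize:** set to zero a counter for each triple $(a,z,\lambda)$, where $a,z\in\mathcal G$, $a\ne0$, $az\le0$, and $\lambda$ is an integer.

**Loop:** for $i=1,2,\dots$, do

1) *Forecast.* Put $\tilde q_i(y)=q_i(y)+1/K$ and $\lambda_i(a,z)=\lceil\log(\tilde q_i(z)/\tilde q_i(a))\rceil$. Let $c_i(a,z)$ be the current value of counter $(a,z,\lambda_i(a,z))$.

2) *Simulate.* Replicate design $i$ until some $a\in\mathcal G\setminus\{0\}$ *passes*, meaning that
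$$n(a-z)\Big(\bar X_n-\frac{a+z}2\Big)\ge\log\frac{1+c_i(a,z)}{\alpha}\quad\text{for all }z\in\mathcal G\text{ with }az\le0,\tag{5}$$
or until
$$n\bar X_n^2\ge2\log(4Kn^2/\beta).\tag{6}$$
Label the design with the sign of $\bar X_n$.

3) *Audit.* If $I_i=1$, obtain $Y_i$. For each $a\ne0$ with $aY_i\le0$, add one to counter $(a,Y_i,\lambda_i(a,Y_i))$.

4) *Stop* if $i=K$, or if $i$ ends a class and at least $m$ designs are labelled feasible.

**End of loop**

**Output:** the labels.

A search that overlooks a feasible design may run far beyond $\kappa$. To control this cost, ULS runs independent searches $k=1,2,\dots$ with parameters $\beta_k=(\varepsilon^2\delta)^k$. Search $k$ takes its $n$th replication at clock time $n\varepsilon^{1-k}$. ULS returns the output of the first search to stop.

**Remark 3.** The count $c_i(a,z)$ is the number of audited designs that looked like design $i$ in advance and turned out to have value $z$. Each such discovery tightens the test against $z$. The error guarantee rests on this bookkeeping alone. Poor forecasts increase the cost but cannot invalidate the guarantee.

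## IV. Examples

The examples are analytical. All gaps equal a constant $\Delta$, all $K$ designs must be classified, $\delta=1/\log K$, and $K\to\infty$.

The OCBA-mSG proportions, evaluated at the true means, give every design the same number $N$ of replications. Classification by sample means then succeeds with probability $\Phi(\Delta\sqrt N)^K$. This static allocation therefore needs $(2+o(1))K\log K/\Delta^2$ replications.

*1) Example 1 (A regular pattern):* Suppose that feasibility changes a bounded number of times as complexity grows. These instances can be listed as point models with $\ell=O(\log K)$. For a point model $M_i=0$, so $B_\ell=2H\log(\ell/\delta)$. ULS uses $O(K\log\log K/\Delta^2)$ replications, and it remains $\delta$-correct if the supposition is false.

*2) Example 2 (No regularity):* Let each design be feasible independently with probability $K^{\theta-1}$, where $0<\theta<1$. At a typical position, (1) assigns
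$$\frac{(\theta+o(1))\log K}{2\Delta^2}\ \text{ to an infeasible design},\qquad \frac{(1+o(1))\log K}{2\Delta^2}\ \text{ to a feasible design}.$$
Thus designs with equal variances and equal gaps receive different budgets. By Theorem 1 and Corollary 3, the optimal total is $(\theta+o(1))K\log K/(2\Delta^2)$. The static allocation is larger by the factor $4/\theta+o(1)$.

*3) Example 3 (An arbitrary law on patterns):* Let $\pi_i$ be the conditional probability, given the earlier signs, of the sign that design $i$ does not have. Then
$$N_i^1(\mu_i)=\Delta^{-2}\max\Big\{2\log\frac1\delta,\ \frac12\log\frac{1+i\pi_i}{\delta}\Big\}.$$
The multiplicity $K$ of a union bound is replaced by $1+i\pi_i$, which is small wherever feasibility is predictable.

## V. Conclusion

We derived an explicit allocation for selecting the simplest good enough designs, together with a lower bound and a procedure that approaches it without knowing the model. For independent models, in the regime of Remark 2, this determines the optimal expected budget including its leading constant. Not knowing the model costs $2H\log\ell$ to leading order in the worst case.

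We have not determined the doubly logarithmic remainder, although terms of this kind are unavoidable in related problems [8], [20]. For dependent models, our lower bound does not cover procedures that revisit designs. Also open are unknown variances, a hard limit on the budget, the savings from leaving part of the last class unclassified, and the selection of the *best* $m$ simplest designs of [1].

## VI. Appendix

We use Ville's inequality throughout: a nonnegative supermartingale that starts at one ever reaches $x$ with probability at most $1/x$.

### A. Proof of Theorem 1

Assume $E_QT<\infty$. Fix $i$ and a pattern $(s_1,\dots,s_{i-1})$ of positive probability for which $i\le\kappa$. Let $\mathsf P_x$ describe the run when the earlier means are drawn conditionally on this pattern, $\mu_i=x$, and the later means follow the model. Let $\nu(x)$ be the expected number of replications of design $i$ under $\mathsf P_x$.

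Let $E_\pm$ be the event that the first $i$ labels are $(s_1,\dots,s_{i-1},\pm)$. For every $x\ne0$, $\delta$-correctness gives
$$\mathsf P_x(E_{\operatorname{sgn}x})\ge1-\delta,\qquad \mathsf P_x(E_{-\operatorname{sgn}x})\le\delta .$$

We use [21, Lemma 1]. Suppose two instances differ only in $\mu_i$, which equals $x$ in the first and $y$ in the second. Then $(x-y)^2/2$ times the expected number of replications of design $i$ in the first instance is at least $\operatorname{kl}(p,p')$. Here $p,p'$ are the two probabilities of any event determined by the run, and $\operatorname{kl}$ is binary relative entropy.

In both cases of the theorem, we may give the other means the same law under $\mathsf P_x$ and $\mathsf P_y$. For an independent model this is automatic. For a one-pass procedure, the later means affect neither $\nu$ nor the probabilities of $E_\pm$. Average over the other means, and use convexity and $\operatorname{kl}(p,p')\ge p\log(1/p')-\log2$. For $xy<0$ we obtain
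$$\nu(x)\ge\frac{2}{(x-y)^2}\Big[(1-\delta)\log\frac1{\mathsf P_y(E_{\operatorname{sgn}x})}-\log2\Big].\tag{7}$$

Let
$$w_i=\int\mathsf P_y(E_{-\operatorname{sgn}y})P_i(dy),\qquad v_i=\frac{w_iG_i}{\delta h_i}.$$
Thus $w_i$ is the probability, given the earlier signs, that the first wrong label occurs at $i$.

Fix $x$ and $b$, and write $M=M_i(x,b)$. If $M>0$, some $y$ with $xy<0$ and $|y|\le b$ satisfies
$$\mathsf P_y(E_{\operatorname{sgn}x})\le \frac{w_iG_i}{Mh_i}=\frac{\delta v_i}{M}.$$
Alternatively, we may let $y\to0$ in (7) and use the bound $\delta$. The better of these choices gives
$$\nu(x)\ge\frac2{(|x|+b)^2}\Big[(1-\delta)\log\frac{\max\{1,M/v_i\}}{\delta}-\log2\Big].$$
Now $\max\{1,M/v_i\}\ge(1+M)/(1+v_i)$ and $\log(1+v_i)\le v_i$. Taking the supremum over $b$ yields
$$\nu(x)\ge(1-\delta)N_i^1(x)-2(v_i+\log2)/x^2 .$$
Integrating and summing over $i$,
$$E_QT\ge(1-\delta)B(Q)-2E_Q\sum_{i\le\kappa}h_iv_i-2H(Q)\log2.\tag{8}$$

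The events that the first wrong label occurs at $i$ are disjoint, and their total probability is at most $\delta$ on every instance. Hence, for each $l$,
$$E_Q\Big[\sum_{l\le i\le\kappa}w_i\ \Big|\ s_1,\dots,s_{l-1}\Big]\le\delta .$$
Both $h_l$ and $\{l\le\kappa\}$ are determined by $s_1,\dots,s_{l-1}$. Therefore
$$E_Q\sum_{i\le\kappa}h_iv_i=\frac1\delta E_Q\sum_{l\le\kappa}h_l\sum_{l\le i\le\kappa}w_i\le H(Q).$$
Substituting in (8) proves the theorem, since $2+2\log2<4$. ∎

### B. Correctness of One Search

Generate in advance, for every design, its coin and two independent streams of replications, one for Step 2 and one for the audit. Then $Y_i$ is defined even when $I_i=0$.

The *ideal search* uses the true signs in (4) and processes all $K$ designs. The actual search agrees with it up to the first wrong label. Say that the search *fails* if the ideal search mislabels some design. Let $U$ be the number of replications, including audits, that the ideal search spends on designs $1,\dots,\kappa$. A search that does not fail returns the correct selection after $U$ replications.

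Call audit $i$ *accurate* if its stream satisfies $n(\bar X_n-\mu_i)^2\le32\Lambda$ for all $n\le n_{\max}$.

**Lemma 5.** *An audit is inaccurate with probability at most $2W^{-10}$. If it is accurate, $Y_i$ lies between $0$ and $\mu_i$, inclusive. If also $\gamma\le\Delta_i\le1$, then $|Y_i|\ge(1-3\varepsilon)\Delta_i$. For such a gap, Step 3 costs at most $C\Delta_i^{-2}$ in expectation.*

*Proof.* Since $W\ge10$, we have $n_{\max}\le W^6$. A union bound gives the probability $2W^6e^{-16\Lambda}=2W^{-10}$.

If an accurate audit meets its first stopping condition, then $|\bar X_n-\mu_i|\le\varepsilon|\bar X_n|$. So $(1-\varepsilon)\bar X_n$ has the sign of $\mu_i$, and its absolute value lies between $(1-2\varepsilon)\Delta_i$ and $\Delta_i$. Otherwise $Y_i=0$. This proves the second claim.

Let $\gamma\le\Delta_i\le1$. An accurate audit meets the first condition by time $\lceil40\Lambda/(\varepsilon\Delta_i)^2\rceil$, because $\sqrt{40}\ge(1+\varepsilon)\sqrt{32}$. Rounding loses at most a factor $1-\varepsilon$, which proves the third claim. The expected cost is at most $\eta(41\Lambda/(\varepsilon\Delta_i)^2+2W^{-4})\le C\Delta_i^{-2}$. ∎

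Each $\lambda_i(a,z)$ lies in a fixed set of at most $2\log(K+1)+2\le3\Lambda$ integers. So at most $3\Lambda g^2\le W^5$ counters are used. Let $\mathcal F_i$ be generated by the means, coins and audit streams of designs $1,\dots,i$. In the ideal search, $q_i$, $\lambda_i$ and $c_i$ are $\mathcal F_{i-1}$-measurable.

**Lemma 6.** *On every instance, the search stops almost surely and fails with probability at most $\beta$.*

*Proof.* Rule (6) is eventually met, because $\mu_i\neq0$. It produces a wrong label for some design with probability at most $K\sum_n\beta/(4Kn^2)\le\beta/2$.

If $a$ passes, then (5) with $z=0$ shows that the label is $\operatorname{sgn}a$. So fix $a$ with $a\mu_i<0$, and let $z\in\mathcal G$ lie between $0$ and $\mu_i$. The exponential of the left side of (5) is a supermartingale in $n$, since each factor has mean $\exp((a-z)(\mu_i-z))\le1$. Hence, for every such $z$,
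$$P(a\text{ passes for design }i\mid\mathcal F_{i-1})\le\frac{\alpha}{1+c_i(a,z)} .$$
By Lemma 5, $Y_i$ is such a $z$ with probability at least $1/2$. On a fixed instance, $Y_i$, $I_i$ and $\mathcal F_{i-1}$ are independent. Therefore
$$P(a\text{ passes for design }i)\le\frac{2\alpha}{\eta}\,E\left[\frac{I_i\mathbf 1\{aY_i\le0\}}{1+c_i(a,Y_i)}\right].$$
Whenever the fraction is nonzero, Step 3 increases the counter in its denominator by one. Summed over $i$, each counter thus contributes at most $1+\log K\le2\Lambda$. The probability of a wrong label from (5) is at most $(2\alpha/\eta)(3\Lambda g^2)(2\Lambda)=\beta/2$. ∎

### C. Cost of One Search

Fix $Q=Q_j$, and write $\ell=\ell_j$, $p_i=p_i^j$ and $r_i=r_i^j$. These are also the conditional laws of $O_i$ and $Y_i$ given $\mathcal F_{i-1}$. Put
$$d_i=\sum_{y\in\mathcal G}\big(\sqrt{q_i(y)}-\sqrt{r_i(y)}\big)^2 .$$

**Lemma 7.** *Under $Q$, we have $\eta\sum_{i\le K}d_i\le\ell+12\Lambda$ with probability at least $1-W^{-6}$.*

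*Proof.* Let $\hat p_i=\sum_k\omega_{k,i}p_i^k$ be the mixture forecast of $O_i$. Telescoping gives
$$\prod_{i\le K}\hat p_i(O_i)\ge e^{-\ell}\prod_{i\le K}p_i(O_i).\tag{9}$$
Applying the Cauchy–Schwarz inequality to the sum over the sign coordinate,
$$\sum_o\sqrt{\hat p_i(o)p_i(o)}\le1-\eta+\eta\sum_y\sqrt{q_i(y)r_i(y)}\le e^{-\eta d_i/2}.$$
Thus $\prod_{i\le K}e^{\eta d_i/2}\sqrt{\hat p_i(O_i)/p_i(O_i)}$ has mean at most one. By (9), it is at least $\exp((\eta\sum_id_i-\ell)/2)$. Markov's inequality finishes the proof. ∎

**Lemma 8.** *With $B_\ell$ evaluated at error level $\beta$,*
$$E_QU\le(1+C\varepsilon)B_\ell(Q)+CH(Q)(\varepsilon^{-2}+\log\Lambda).$$

*Proof.* In this proof, $N_i^\ell$ is also evaluated at level $\beta$. Audits cost at most $CH(Q)$ by Lemma 5. It remains to bound the numbers $\tau_i$ of replications in Step 2. Put
$$x_i=d_i+1/K,\qquad D=(\ell+13\Lambda)/\eta,\qquad n_i(y)=\sum_{l\le i}r_l(y),\qquad b_z=\frac{|z|}{1-3\varepsilon}.$$
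Note that $D\le14\ell(\Lambda/\varepsilon)^2$.

*Step 1: preliminary bounds.* The definition of $d_i$ gives
$$\tilde q_i(y)\le2r_i(y)+2x_i,\qquad r_i(y)\le2\tilde q_i(y)+2x_i.\tag{10}$$
Nonzero grid points have absolute value at least $0.45\gamma$, and $G_i/h_i\le W^3$. Lemma 5 therefore gives
$$\sum_{y\ne0}\frac{n_i(y)}{y^2}\le3G_i,\qquad n_i(0)\le2W^{-9},\qquad \frac{G_i}{h_i}\,r_i(z)\le M_i(a,b_z)+1\tag{11}$$
whenever $a\neq0$ and $az\le0$.

Let $\mathcal E_i\in\mathcal F_{i-1}$ be the event that $\sum_{l\le i}x_l\le D$ and that, just before design $i$, each counter $(a,z,\lambda)$ is at most
$$2\sum_{l<i:\ \lambda_l(a,z)=\lambda}r_l(z)+11\Lambda.\tag{12}$$
A Bernoulli variable $\xi$ satisfies $Ee^\xi\le e^{2E\xi}$. So the exponential of a counter minus the first term of (12) is a supermartingale. Each counter therefore violates (12) with probability at most $W^{-11}$. With Lemma 7, this gives $P(\mathcal E_i^c)\le2W^{-6}$.

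*Step 2: the counters on $\mathcal E_i$.* Let $\lambda=\lambda_i(a,z)$. Every index $l$ in (12) satisfies $\tilde q_l(z)\le e^\lambda\tilde q_l(a)$, and $e^\lambda\le e\,\tilde q_i(z)/\tilde q_i(a)$. Applying both inequalities in (10),
$$1+c_i(a,z)\le8e\,(n_i(a)+D)\frac{\tilde q_i(z)}{\tilde q_i(a)}+5D.\tag{13}$$

Call $(i,a)$ *regular* if $n_i(a)\ge D$ and $r_i(a)\ge4x_i$. In that case $\tilde q_i(a)\ge r_i(a)/4$. Define
$$u_i(a)=\frac{n_i(a)}{r_i(a)}\Big(\frac{h_i}{G_i}+\frac{x_i}{D}\Big).$$
For a regular pair, (10), (11) and (13) give
$$\begin{aligned}1+c_i(a,z)&\le C\Big[D+\frac{n_i(a)}{r_i(a)}\big(r_i(z)+x_i\big)\Big]\\&\le C(\Lambda/\varepsilon)^2\big(1+u_i(a)\big)\big(\ell+M_i(a,b_z)\big).\end{aligned}\tag{14}$$
For an irregular pair we use (12) directly:
$$\log(1+c_i(a,z))\le\log(D+2n_i(z))\le\log(gD)+\frac{2n_i(z)}{gD}.\tag{15}$$

*Step 3: the stopping time.* Let $t_i$ be the last $n$ at which the Step 2 stream of design $i$ has $|\bar X_n-\mu_i|>\varepsilon\Delta_i$, with $t_i=0$ if there is none. Ville's inequality gives $P(t_i\ge t\mid\mu)\le2e^{-t\varepsilon^2\Delta_i^2/2}$ for $t>0$. Hence $E[t_i\mid\mu]\le4/(\varepsilon\Delta_i)^2$.

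Suppose $\mathcal E_i$ holds and audit $i$ is accurate. Take $a=Y_i$. It has the sign of $\mu_i$, and $(1-3\varepsilon)\Delta_i\le|a|\le\Delta_i$. For $n>t_i$, the left side of (5) is at least
$$\frac n2\,(|a|+|z|)\big((1-2\varepsilon)\Delta_i+|z|\big)\ge(1-3\varepsilon)^2\,\frac{n(\Delta_i+b_z)^2}2 .$$
Consequently,
$$\tau_i\le1+t_i+(1+C\varepsilon)\max_{z:\,az\le0}\frac{2\log\big((1+c_i(a,z))/\alpha\big)}{(\Delta_i+b_z)^2}.$$
We have $\log(1/\alpha)\le\log(1/\beta)+C\log(\Lambda/\varepsilon)$. By (11), $n_i(z)/(\Delta_i+b_z)^2\le3G_i$ for every $z$, including $z=0$. Substituting (14) or (15) gives
$$\tau_i\le1+t_i+(1+C\varepsilon)N_i^\ell(\mu_i)+C\Delta_i^{-2}\log(\Lambda/\varepsilon)+CV_i(Y_i),\tag{16}$$
where $V_i(a)=u_i(a)/a^2$ for regular pairs and $V_i(a)=G_i/(gD)$ for irregular pairs.

*Step 4: summing the excess terms.* The events $\{i\le\kappa\}$ and $\mathcal E_i$ belong to $\mathcal F_{i-1}$. So the expected sum of the terms $V_i(Y_i)$ in (16) is at most the expectation of
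$$\sum_{i\le\kappa}\mathbf 1_{\mathcal E_i}\sum_{a\ne0}r_i(a)V_i(a).$$
On every path, $\sum_i\mathbf 1_{\mathcal E_i}x_i\le D$. By (11), the regular pairs contribute at most
$$\sum_{i\le\kappa}\mathbf 1_{\mathcal E_i}\,3G_i\Big(\frac{h_i}{G_i}+\frac{x_i}D\Big)\le6G_\kappa .$$
For fixed $a$, the indices with $n_i(a)<D$ have total mass $\sum r_i(a)\le D$. The indices for which $\mathcal E_i$ holds and $r_i(a)<4x_i$ have total mass at most $4D$. The irregular pairs therefore contribute at most $g\cdot5D\cdot G_\kappa/(gD)=5G_\kappa$. The total expectation is at most $11H(Q)$.

*Step 5: exceptional events.* With probability at most $3W^{-6}$, either $\mathcal E_i$ fails or audit $i$ is inaccurate. Given $\mu$, this event is independent of the Step 2 stream of design $i$.

Rule (6) holds once $|\bar X_n|\ge\Delta_i/2$ and $n\ge C\Delta_i^{-2}\log(4K\Delta_i^{-2}/\beta)$. The argument used for $t_i$, with $1/2$ in place of $\varepsilon$, bounds the mean time to meet (6) by $CW^2(\log(1/\beta)+\Lambda)$. Over all designs, the exceptional events thus cost at most
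$$CW^{-3}(\log(1/\beta)+\Lambda)\le C\big(\varepsilon B_\ell(Q)+H(Q)\big).$$
Here we used $H(Q)\ge1$ and (2). Summing (16) over $i\le\kappa$ and adding this amount proves the lemma. ∎

### D. Proofs of Theorem 2 and Corollary 3

ULS stops almost surely because its first search does. By Lemma 6, it errs with probability at most $\sum_k\beta_k\le\delta$.

By clock time $t$, the searches have together used at most $t/(1-\varepsilon)$ replications. Let $U_k$ be the variable $U$ for search $k$. If $k$ is the first search that does not fail, then $T\le\varepsilon^{1-k}U_k/(1-\varepsilon)$. Given $\mu$, the searches are independent, and the first $k-1$ all fail with probability at most $\varepsilon^{2(k-1)}$. Hence
$$E_QT\le\frac1{1-\varepsilon}\sum_{k\ge1}\varepsilon^{k-1}E_QU_k .$$
By (1), the value of $B_\ell$ at level $\beta_k$ is at most $k\,(B_\ell(Q)+4H(Q)\log(1/\varepsilon))$, where $B_\ell(Q)$ is now at level $\delta$. Lemma 8 and $\sum_kk\varepsilon^{k-1}=(1-\varepsilon)^{-2}$ give (3). ∎

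For Corollary 3, replace (4) by Laplace's rule in each group:
$$q_i(y)=\frac{1+\#\{\text{earlier audits in the group of }i\text{ with outcome }y\}}{g+\#\{\text{earlier audits in the group of }i\}}.$$
Lemma 6 holds for any forecasts that depend only on the past.

Consider a sequence of $t$ outcomes in one group, with frequencies $(t_y)$. Laplace's rule assigns it probability
$$\binom{t+g-1}{g-1}^{-1}\frac{\prod_yt_y!}{t!}\ \ge\ (K+1)^{-g}\prod_yr(y)^{t_y}$$
for every distribution $r$ on $\mathcal G$. So (9) holds for the records $(I_i,I_iY_i)$, with $\ell=Rg\log(K+1)$. The proof of Lemma 7 applies to these records, and the rest of the argument uses the forecasts only through that lemma. Finally, $B_\ell\le B_R+CH(Q)\log(\Lambda/\varepsilon)$. ∎

### E. Proof of Theorem 4

Assume $A>0$. Fix $\gamma$ and $\delta$ so that $(1-\delta)/(1+\gamma)^2>A/2$. Let $m=K$, so that $\kappa=K$.

For $S\subseteq\{1,\dots,K\}$, let $Q_S$ be the point model with $\mu_i=\gamma$ on $S$ and $\mu_i=-1$ elsewhere. Set $\ell_S=(|S|+1)\log(K+1)$. For $K\ge2$, we have $\ell_S\ge1$ and $\sum_Se^{-\ell_S}\le e/(K+1)\le1$.

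Choose $S$ by including each index independently with probability $K^{-1/2}$. The resulting mixture $Q$ is an independent model. As $K\to\infty$, it has $H(Q)=(1+o(1))K$, and $M_i(-1,\gamma)=iK^{-1/2}$. Taking $b=\gamma$ in (1), Theorem 1 shows that every $\delta$-correct procedure satisfies
$$E_S\,E_{Q_S}T\ \ge\ \Big(\frac{1-\delta}{(1+\gamma)^2}-o(1)\Big)K\log K.\tag{17}$$

On the other hand, $B(Q_S)=2H(Q_S)\log(1/\delta)$ has mean $O(K)$. Write $H(Q_S)=\sum_i\Delta_i^{-2}$. In the $i$th term, condition on whether $i\in S$ and apply Jensen's inequality. This gives
$$E_S[H(Q_S)\log\ell_S]\le H(Q)\log\big((\sqrt K+2)\log(K+1)\big)=\big(\tfrac12+o(1)\big)K\log K .$$
The right side of the inequality in Theorem 4 therefore has mean at most $(A/2+o(1))K\log K$. For large $K$ this is smaller than (17), so the inequality holds for some $S$. ∎
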